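\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{Spectral concentration for kernel matrices\\ without perturbation series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Stankewitz and Wahl for
the eigenvalues and eigenspaces of a kernel matrix under a local Weyl law.
The min-max principle and the eigenvalue equation replace their higher-order
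perturbation expansions, and the only probabilistic tools are the inequalities
of Bernstein and McDiarmid. The assumptions and rates are unchanged and the
constants are explicit. The eigenvalue bound, originally an average over a
block, is obtained for every eigenvalue in the block.
\end{abstract}

\section{Introduction}

Kernel principal component analysis, spectral clustering and diffusion maps all
work with the eigenvalues and eigenvectors of a kernel matrix. To analyze these
methods, one has to know how close this spectral data is to that of the
underlying integral operator.

Classical answers are due to Koltchinskii and Gin\'e \cite{KG00} and to Rosasco,
Belkin and De Vito \cite{RBD10}. For small eigenvalues, much better bounds
result from weighting the perturbation by the distance to the eigenvalue of
interest. For covariance operators this approach was developed in
\cite{RW20,JW20,JW23,Wah19,JW24}. Stankewitz and Wahl \cite[Theorem~2.6]{SW26}
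carried it over to kernel matrices with large multiplicities and eigenfunctions
that are not uniformly bounded.

Their proof expands the empirical spectral projector to all orders. It requires
an exact formula for the Taylor remainder, an enumeration of its terms, three
contraction inequalities, a second series for the eigenvalues, the
Hoffman--Wielandt inequality and moment inequalities for degenerate
$U$-statistics. The earlier first-order expansion in
\cite[Proposition~1]{JW24} is not a substitute as it stands, since its remainder
is too large by the square root of the multiplicity. The first-order expansions
of Bae and Polonik \cite[Theorems~3.4, 3.7 and~3.10]{BP26} do not have this
loss. They belong to a theory for general spectral subsets, whose proofs take up
a section and a long technical appendix.

This note proves the theorem of \cite{SW26} directly. For the eigenvalues, we
weight the block under study by the error that we want to prove, instead of by
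the spectral gap. Bernstein's inequality then traps the empirical operator
between two diagonal operators, and the min-max principle gives the result. For
the eigenvectors, we use the eigenvalue equation twice, first in a weighted norm
and then in the ordinary norm. This is done for one eigenvector at a time, so
multiplicities cause no difficulty. We do not reprove the all-order expansions of
\cite{SW26}, which have their own interest.

Section~\ref{sec:main} describes the setting and states the theorem, together
with the two propositions behind it. Section~\ref{sec:example} contains a brief
example. The propositions are proved in Sections~\ref{sec:prob}
and~\ref{sec:det} and combined in Section~\ref{sec:final}.

\section{Concentration of eigenvalues and eigenspaces}
\label{sec:main}

\subsection{Problem setup}

We write $\|\cdot\|$ for the norm of a vector, $\|\cdot\|_\infty$ and
$\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $\preceq$ for the
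Loewner order, and $(a\otimes b)x=\langle b,x\rangle a$. The hypotheses are
those of \cite{SW26}.

\begin{assumption}[Data and kernel]
\label{ass:kernel}
The random variables $X,X_1,\dots,X_n$ are i.i.d.\ with law $\mathbb{P}^X$ on a
Polish space $\mathcal X$. The kernel $k:\mathcal X\times\mathcal X\to\mathbb R$
is continuous, symmetric and positive semidefinite, and
$\mathbb E\,k(X,X)<\infty$.
\end{assumption}

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the finitely or infinitely many
non-zero eigenvalues of the integral operator with kernel $k$ on
$L^2(\mathbb P^X)$. By Mercer's theorem (see \cite{SS12} for this generality),
they are summable, and orthonormal eigenfunctions $\phi_l$ can be chosen such that
\begin{equation}
\label{eq:mercer}
  k(x,y)=\sum_{l}\lambda_l\phi_l(x)\phi_l(y)
\end{equation}
for all $x,y$ in the support of $\mathbb P^X$. Let $\mu_1>\mu_2>\dots$ be the
distinct values among the $\lambda_l$, and put $I_s=\{l:\lambda_l=\mu_s\}$ and
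$m_s=|I_s|$.

\begin{assumption}[Local Weyl law]
\label{ass:weyl}
For some $L\ge1$ and $\mathbb P^X$-almost every $x$,
\begin{equation}
\label{eq:weyl}
  \sum_{l\in I_s}\phi_l(x)^2\le Lm_s\qquad\text{for all } s.
\end{equation}
\end{assumption}

After discarding a null set, we may assume that \eqref{eq:mercer} and
\eqref{eq:weyl} hold everywhere. The kernel matrix is
$K=(n^{-1}k(X_i,X_{i'}))_{i,i'\le n}$. We denote its eigenvalues by
$\widehat\lambda_1\ge\dots\ge\widehat\lambda_n\ge0$, set $\widehat\lambda_j=0$
for $j>n$, and let $\widehat v_1,\dots,\widehat v_n$ be any corresponding
orthonormal eigenvectors.

\subsection{The kernel trick in coordinates}

Let $\ell^2$ be the space of square-summable real sequences indexed like
$(\lambda_l)$, with standard basis $(e_l)$. Consider the random vector
$Z=(\sqrt{\lambda_l}\,\phi_l(X))_l\in\ell^2$, its copies $Z_i$ built from the
$X_i$, and the sampling operator
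\[
  S:\ell^2\to\mathbb R^n,\qquad Sx=n^{-1/2}\big(\langle Z_i,x\rangle\big)_{i\le n}.
\]
Then $K=SS^*$ by \eqref{eq:mercer}. We put
\[
  \Sigma=\mathbb E\,Z\otimes Z=\diag(\lambda_l),\qquad
  \widehat\Sigma=\frac1n\sum_{i=1}^nZ_i\otimes Z_i=S^*S,\qquad
  E=\widehat\Sigma-\Sigma .
\]
The operators $SS^*$ and $S^*S$ have the same non-zero eigenvalues, counted with
multiplicity. Thus $\widehat\lambda_j$ is also the $j$-th largest eigenvalue of
$\widehat\Sigma$.

\subsection{Main result}

\begin{definition}[Gap and relative rank]
Let $g_r=\min(\mu_{r-1}-\mu_r,\mu_r-\mu_{r+1})$, where $\mu_0=\infty$, and
$\mu_{r+1}=0$ if $\mu_r$ is the last non-zero eigenvalue. The relative rank
$\mathbf r_r(\Sigma)$ and the variance term $\sigma_r$ are
\[
  \mathbf r_r(\Sigma)=\sum_{s\ne r}\frac{m_s\mu_s}{|\mu_s-\mu_r|}+\frac{m_r\mu_r}{g_r},
  \qquad
  \sigma_r=\sum_{s\ne r}\frac{m_s\mu_r\mu_s}{(\mu_r-\mu_s)^2}.
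\]
\end{definition}

The eigenvectors in the $r$-th block are compared with the sampled
eigenfunctions through the $n\times m_r$ matrices
\[
  \widehat V_r=(\widehat v_j)_{j\in I_r},\qquad
  \Phi_r=n^{-1/2}\big(\phi_j(X_i)\big)_{i\le n,\;j\in I_r}.
\]

\begin{theorem}[Eigenvalues and eigenspaces]
\label{thm:main}
Grant Assumptions~\ref{ass:kernel} and~\ref{ass:weyl}. Let $n\ge2$ and
$\gamma\ge1$, and put $C=64L(\gamma+1)$ and $c=1/(2C)$. If $r$ satisfies
\begin{equation}
\label{eq:condition}
  \frac{\mu_r}{g_r}\,\mathbf r_r(\Sigma)\le c\,\frac{n}{\log n},
\end{equation}
then, with probability at least $1-n^{-\gamma}$, both
\begin{equation}
\label{eq:values}
  \max_{j\in I_r}\frac{|\widehat\lambda_j-\mu_r|}{\mu_r}
  \le C\Big(\sqrt{\frac{m_r\log n}{n}}+\mathbf r_r(\Sigma)\frac{\log n}{n}\Big)
\end{equation}
and
\begin{equation}
\label{eq:vectors}
  \inf_{O\in O(m_r)}\frac{\|\widehat V_rO-\Phi_r\|_2}{\sqrt{m_r}}
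  \le C\Big(\sqrt{\sigma_r\frac{\log n}{n}}
  +\sqrt{\mathbf r_r(\Sigma)\frac{\log n}{n}}
  +\frac{\mu_r}{g_r}\,\mathbf r_r(\Sigma)\frac{\log n}{n}\Big).
\end{equation}
\end{theorem}

Since $g_r\le\mu_r$, condition \eqref{eq:condition} gives
$m_1+\dots+m_r\le\mathbf r_r(\Sigma)\le n$, so $\widehat V_r$ is well defined.
Theorem~2.6 of \cite{SW26} is the same statement, with unspecified constants
depending on $\gamma$ and $L$ and with the root mean square over $j\in I_r$ in
place of the maximum in \eqref{eq:values}. It therefore follows from
Theorem~\ref{thm:main}.

The proof has a deterministic and a probabilistic half. The theorem is unchanged
when $k$ is divided by $\mu_r$, so in the two propositions below and in
Sections~\ref{sec:prob}--\ref{sec:final} we fix $r$ and assume that
\[
  \mu_r=1 .
\]
We drop the index $r$ from $I_r,m_r,g_r,\sigma_r,\widehat V_r,\Phi_r$ and write
$\rho=\mathbf r_r(\Sigma)$. Then $g\le1$ and $1\le m\le g\rho$. Let $P$ be the
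orthogonal projection onto the span of $(e_j)_{j\in I}$, and let $Q=\Id-P$. For
$0<h\le g$ define
\[
  D_h=|\Sigma-\Id|+hP,\qquad
  \delta(h)=\|D_h^{-1/2}ED_h^{-1/2}\|_\infty,\qquad
  \beta=\|D_g^{-1}QEP\|_2 .
\]
The operator $D_h$ is bounded and diagonal. Its entries are $d_l=h$ for $l\in I$
and $d_l=|\lambda_l-1|\ge g$ for $l\notin I$.

\begin{proposition}[Deterministic bounds]
\label{prop:det}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<h\le g$ and $\delta(h)\le1$, then
$|\widehat\lambda_j-1|\le h\,\delta(h)$ for all $j\in I$.
\item[(ii)] If $\delta(g)\le1/4$, then
\[
  \inf_{O\in O(m)}\|\widehat VO-\Phi\|_2
  \le4\beta+4\sqrt{mg}\,\delta(g)+8\sqrt m\,\delta(g)^2 .
\]
\end{enumerate}
\end{proposition}

The size of $\delta(h)$ is governed by
\[
  \rho(h)=\tr(D_h^{-1}\Sigma)=\sum_{s\ne r}\frac{m_s\mu_s}{|\mu_s-1|}+\frac mh ,
\]
which satisfies
\begin{equation}
\label{eq:rho}
  \rho(g)=\rho,\qquad \rho(h)\le\rho+\frac mh,\qquad h\rho(h)\le g\rho\le\rho .
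\end{equation}

\begin{proposition}[Probabilistic bounds]
\label{prop:prob}
Let $t\ge1$ and $\tau=Lt/n$, and suppose that $\rho\tau\le1$.
\begin{enumerate}
\item[(i)] For each fixed $h\in(0,g]$, we have $\delta(h)^2\le8\rho(h)\tau/h$
with probability at least $1-8\rho e^{-t}$.
\item[(ii)] We have $\beta\le3\sqrt{Lm\sigma\tau}$ with probability at least
$1-e^{-t}$.
\end{enumerate}
\end{proposition}

Both propositions are proved in full below, but their ingredients have
precedents. The quantity $\delta(g)$ was introduced by Wahl \cite{Wah19}.
Proposition~\ref{prop:det}(i) is a version of an eigenvalue criterion of
Rei\ss{} and Wahl \cite{RW20} and of Jirak and Wahl
\cite[Proposition~1]{JW20}, where the deviation level is also a free parameter.
Inequality \eqref{eq:weighted} is a one-vector form of the contraction argument
in \cite[Lemma~5]{Wah19} and \cite{SW26}. The passage from $\ell^2$ to
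$\mathbb R^n$ and the way Bernstein's inequality is applied are adapted from
\cite{SW26}. The choice of the rotation $O$ and the use of bounded differences
are standard, see for instance \cite{YWS15} and \cite{ZB05}, respectively. Our
contribution is to show that these elementary steps, used at two levels $h$,
already give the whole theorem.

\section{An example: Dyadic multiplicities}
\label{sec:example}

The following spectrum, modeled on the wavelet priors discussed in \cite{SW26},
shows what the maximum in \eqref{eq:values} gains. Suppose that
Assumptions~\ref{ass:kernel} and~\ref{ass:weyl} hold with $m_s=2^s$ and
$\mu_s=2^{-bs}$ for all $s\ge1$, where $b>1$. Then $\mu_r/g_r\le2$ and
\[
  \mathbf r_r(\Sigma)\le2\sum_{s\le r}2^s+2\sum_{s>r}2^{s-b(s-r)}\le C_b2^r
\]
with $C_b$ depending only on $b$. Hence Theorem~\ref{thm:main} applies as long as
$2^r$ is at most a small multiple of $n/\log n$. It bounds the relative error of
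every eigenvalue in the $r$-th block by a multiple of $\sqrt{2^r\log n/n}$.
Deducing such a bound from the root mean square would cost a factor $2^{r/2}$,
and the result would be informative only for $2^r$ up to order $\sqrt{n/\log n}$.

\section{Proofs of the probabilistic bounds}
\label{sec:prob}

We quote two general inequalities. The first is \cite[Lemma~5]{DFH17}, which is
based on \cite[Theorem~7.7.1]{Tro15} and \cite{Min17}. We have weakened its
prefactor from $4$ to $8$. The second is from \cite{McD89}.

\begin{lemma}[Operator Bernstein inequality]
\label{lem:bernstein}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt
operators on a separable Hilbert space. Let $B,\nu>0$ and $N\ge1$ be such that
$\|\xi\|_\infty\le B$ almost surely, $n\|\mathbb E\xi^2\|_\infty\le\nu$ and
$n\tr\mathbb E\xi^2\le\nu N$. Then, for $x\ge\sqrt\nu+B/3$,
\[
  \mathbb P\Big(\Big\|\sum_{i=1}^n\xi_i\Big\|_\infty>x\Big)
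  \le8N\exp\Big(-\frac{x^2}{2(\nu+Bx/3)}\Big).
\]
\end{lemma}

\begin{lemma}[Bounded differences]
\label{lem:mcdiarmid}
Let $F$ be a measurable real function of $n$ independent random variables that
changes by at most $a>0$ when one of them is replaced. Then
$\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/(na^2))$ for all $x>0$.
\end{lemma}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:prob}} (Probabilistic bounds)]
(i) Let $Y=D_h^{-1/2}Z$ and $W=\mathbb E\,Y\otimes Y=\diag(\lambda_l/d_l)$. Then
$n\delta(h)=\|\sum_i\xi_i\|_\infty$, where the $\xi_i$ are i.i.d.\ copies of
$\xi=Y\otimes Y-W$. The ratio $\lambda_l/d_l$ is constant on each block, so
\eqref{eq:weyl} gives
\[
  \|Y\|^2=\sum_l\frac{\lambda_l}{d_l}\phi_l(X)^2\le L\rho(h)=:B .
\]
Thus $Y\otimes Y$ and $W$ both lie between $0$ and $B\,\Id$, and we obtain
\[
  \|\xi\|_\infty\le B,\qquad
  \mathbb E\xi^2=\mathbb E\big[\|Y\|^2\,Y\otimes Y\big]-W^2\preceq BW .
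\]
Moreover $\tr W=\rho(h)$, and $\|W\|_\infty\le1+1/h\le2/h$ because
$\lambda_l\le1+d_l$. By \eqref{eq:rho}, Lemma~\ref{lem:bernstein} applies with
$\nu=2nB/h$ and $N=\rho$, and we have $B^2t/\nu=h\rho(h)\tau/2\le1$. The choice
$x=2\sqrt{\nu t}$ therefore satisfies $x\ge\sqrt\nu+B/3$ and $Bx\le2\nu$, and the
bound of the lemma is at most $8\rho e^{-6t/5}\le 8\rho e^{-t}$. Since
$(x/n)^2=8\rho(h)\tau/h$, this proves (i).

(ii) We may assume that $\sigma>0$, since otherwise $Q=0$. As $Q\Sigma P=0$, the
operator $D_g^{-1}QEP$ is the average of the i.i.d.\ centered operators
$\zeta_i=(D_g^{-1}QZ_i)\otimes(PZ_i)$. By \eqref{eq:weyl},
\[
  \|\zeta_i\|_2^2=\|D_g^{-1}QZ_i\|^2\,\|PZ_i\|^2\le L\sigma\cdot Lm=:M^2 .
\]
Hence $\mathbb E\beta\le(\mathbb E\beta^2)^{1/2}\le M/\sqrt n$, and replacing one
observation changes $\beta$ by at most $2M/n$. By Lemma~\ref{lem:mcdiarmid}, with
probability at least $1-e^{-t}$,
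\[
  \beta\le\frac{M}{\sqrt n}+M\sqrt{\frac{2t}{n}}\le3M\sqrt{\frac tn}
  =3\sqrt{Lm\sigma\tau}. \qedhere
\]
\end{proof}

\section{Proofs of the deterministic bounds}
\label{sec:det}

\subsection{Eigenvalues}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:det}(i)}]
Write $\delta=\delta(h)$. By the definition of $\delta$,
\begin{equation}
\label{eq:sandwich}
  \Sigma-\delta D_h\preceq\widehat\Sigma\preceq\Sigma+\delta D_h ,
\end{equation}
and the two outer operators are diagonal. Fix $j\in I$. For $l\le j$ we have
$\lambda_l-\delta d_l\ge1-\delta h$: this is an equality if $l\in I$, and
otherwise $\lambda_l-\delta d_l=1+(1-\delta)d_l\ge1$. In the same way,
$\lambda_l+\delta d_l\le1+\delta h$ for $l\ge j$. So, for unit vectors $x$, the
quadratic form $\langle x,\widehat\Sigma x\rangle$ is at least $1-\delta h$ on the
span of $e_1,\dots,e_j$, and at most $1+\delta h$ on the orthogonal complement of
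$e_1,\dots,e_{j-1}$. The min-max principle gives
$1-\delta h\le\widehat\lambda_j\le1+\delta h$.
\end{proof}

\subsection{Eigenvectors}

\begin{proof}[\normalfont\textbf{Proof of Proposition~\ref{prop:det}(ii)}]
Write $D=D_g$ and $\delta=\delta(g)\le1/4$. By part (i), we have
$|\widehat\lambda_j-1|\le\delta g$ for $j\in I$, and in particular
$\widehat\lambda_j>0$. The vectors
$\widehat u_j=\widehat\lambda_j^{-1/2}S^*\widehat v_j$, $j\in I$, are orthonormal
and satisfy
\[
  \widehat\Sigma\widehat u_j=\widehat\lambda_j\widehat u_j,\qquad
  S\widehat u_j=\widehat\lambda_j^{1/2}\widehat v_j .
\]
Let $U,\widehat U:\mathbb R^m\to\ell^2$ be the isometries with columns
$(e_j)_{j\in I}$ and $(\widehat u_j)_{j\in I}$. Note that $SU=\Phi$.

\medskip\noindent\emph{Step 1: The eigenvalue equation.}
Fix $j\in I$ and let $u=\widehat u_j$. In coordinates, the eigenvalue equation
reads $(\widehat\lambda_j-\lambda_l)u_l=(Eu)_l$. For $l\notin I$ we have
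$|\widehat\lambda_j-\lambda_l|\ge d_l-\delta g\ge\frac34d_l$, and so
\begin{equation}
\label{eq:coordinate}
  |u_l|\le\tfrac43\,d_l^{-1}|(Eu)_l|\qquad\text{for all } l\notin I .
\end{equation}
Multiply by $d_l^{1/2}$ and take norms. Since
$\|D^{1/2}u\|\le\sqrt g+\|D^{1/2}Qu\|$, this gives
\[
  \|D^{1/2}Qu\|\le\tfrac43\|D^{-1/2}Eu\|\le\tfrac43\delta\|D^{1/2}u\|
  \le\tfrac43\delta\sqrt g+\tfrac13\|D^{1/2}Qu\| ,
\]
that is,
\begin{equation}
\label{eq:weighted}
  \|D^{1/2}Qu\|\le2\delta\sqrt g .
\end{equation}
It follows that $\|D^{-1}EQu\|\le g^{-1/2}\delta\|D^{1/2}Qu\|\le2\delta^2$. Now
take norms in \eqref{eq:coordinate} without the weight, and split $u=Pu+Qu$:
\[
  \|Qu\|\le\tfrac43\|D^{-1}QEu\|\le\tfrac43\big(\|D^{-1}QEPu\|+2\delta^2\big).
\]
We take the Euclidean norm over $j\in I$. Since
$\|D^{-1}QEP\widehat U\|_2\le\beta$, we get
\begin{equation}
\label{eq:sine}
  \|Q\widehat U\|_2\le\tfrac43\big(\beta+2\sqrt m\,\delta^2\big).
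\end{equation}

\medskip\noindent\emph{Step 2: Rotation and sampling.}
Take a polar decomposition $U^*\widehat U=O\,|U^*\widehat U|$ with $O\in O(m)$,
and let $s_1,\dots,s_m\in[0,1]$ be the singular values of $U^*\widehat U$. The
difference $\Delta=\widehat U-UO$ satisfies $Q\Delta=Q\widehat U$ and
\[
  \|\Delta\|_2^2=2\sum_{i=1}^m(1-s_i)\le2\sum_{i=1}^m(1-s_i^2)=2\|Q\widehat U\|_2^2 .
\]
We have $\Sigma\preceq\Id+D$ and $D=gP+QDQ$ with $g\le1$, so \eqref{eq:sandwich}
yields $S^*S\preceq\Id+2D\preceq3\,\Id+2QDQ$. Together with \eqref{eq:weighted},
this gives
\begin{equation}
\label{eq:sampled}
  \|S\Delta\|_2^2\le3\|\Delta\|_2^2+2\|D^{1/2}Q\widehat U\|_2^2
  \le6\|Q\widehat U\|_2^2+8mg\delta^2 .
\end{equation}
Finally, $\widehat V-\Phi O=(\widehat V-S\widehat U)+S\Delta$, and the columns of
$\widehat V-S\widehat U$ have norms
$|1-\widehat\lambda_j^{1/2}|\le|1-\widehat\lambda_j|\le\delta g\le\delta\sqrt g$.
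By \eqref{eq:sampled} and \eqref{eq:sine},
\[
  \|\widehat VO^\top-\Phi\|_2=\|\widehat V-\Phi O\|_2
  \le3\|Q\widehat U\|_2+4\sqrt{mg}\,\delta
  \le4\beta+8\sqrt m\,\delta^2+4\sqrt{mg}\,\delta . \qedhere
\]
\end{proof}

\section{Proof of the main result}
\label{sec:final}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:main}} (Eigenvalues and eigenspaces)]
Let $t=(\gamma+1)\log n\ge1$ and $\tau=Lt/n$. Condition \eqref{eq:condition} says
that $\rho\tau\le g/128$, and in particular $\rho\le n/128$. Put
\[
  h=4\sqrt{m\tau}+16\rho\tau .
\]
From $m\le g\rho$ we get $m\tau\le g^2/128$, so $h\le g/2+g/8\le g$.

Apply Proposition~\ref{prop:prob}(i) at the levels $h$ and $g$, as well as
Proposition~\ref{prop:prob}(ii), and use \eqref{eq:rho}. Outside an event of
probability at most $(16\rho+1)e^{-t}\le ne^{-t}=n^{-\gamma}$, we have
\[
  \delta(h)^2\le\frac{8\rho\tau}{h}+\frac{8m\tau}{h^2}\le\frac12+\frac12=1,\qquad
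  \delta(g)^2\le\frac{8\rho\tau}{g}\le\frac1{16},\qquad
  \beta\le3\sqrt{Lm\sigma\tau}.
\]
The two parts of Proposition~\ref{prop:det} then give
\begin{align*}
  \max_{j\in I}|\widehat\lambda_j-1|
  &\le h=4\sqrt{m\tau}+16\rho\tau,\\
  \inf_{O\in O(m)}\frac{\|\widehat VO-\Phi\|_2}{\sqrt m}
  &\le12\sqrt{L\sigma\tau}+12\sqrt{\rho\tau}+64\,\frac{\rho\tau}{g}.
\end{align*}
Since $\mu_r=1$ and $\tau=L(\gamma+1)\log n/n$, these bounds imply
\eqref{eq:values} and \eqref{eq:vectors}.
\end{proof}

\end{document}
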